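# Distribution of the End-to-End Delay of Bounded Documents on Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A document keeps its size along its route. Hence, a document that is prone to retransmissions is slow on every link and holds up those behind it. We study the resulting delay $D$ on $H$ first-in first-out links with independent, identical channels, for any arrival stream with a long-run rate.

Let $m(x)$ be the mean time to transmit a document of size $x$ over one link, and let the sizes $L$ be truncated at $b$. Assume that availability periods have finite variance, that $m(L)$ has a regularly varying density of index less than $-2$, and that the untruncated load is below one. For large $H$ and $b$ we prove a sharp transition at $\log H\sim 2/\kappa_b$, where $\kappa_b$ is explicit. Below it, we approximate the entire distribution of $D$ uniformly in $H$ and $b$. Above it, $D=Hm(b)(1+e^{-(1+o(1))/\kappa_b})$ in probability. Near it we obtain only bounds.

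We also treat general transmission times with uniformly exponential tails, provided their variance has a positive limit as their mean approaches its largest value. We give a necessary and sufficient condition for the delay per hop to equal this largest mean at small loads. When it fails, we find the exact light-traffic behavior. When it holds and the means have a power law edge, we prove a Weibull limit law below a critical load.

## 1. Introduction

Networks recover from failures by sending the damaged data again, and they may do so on every link of a route. If an interrupted transmission must start over, the time to cross one link can have a power law tail even when data sizes and channel statistics are light-tailed [1, 16, 25]. In practice, documents have a maximal size $b$. The effect of this bound was studied by Tan and Shroff [26] and by Jelenković and Skiani [15]. The latter approximated the tail of the number of retransmissions, uniformly in its argument and in $b$, by a power law times an incomplete Gamma function.

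These results concern one document and one link, where large documents matter only for rare events. On a route with queues, however, a large document is slow at every hop and collects a platoon behind it. If the route is long, almost every document ends up in such a platoon. The extreme sizes, and therefore $b$, then determine the typical delay.

This dependence between hops is what Kleinrock's independence approximation [18] removes. With independent service times the delay grows linearly in the number of hops $H$, under a moment condition [2]. At the other extreme, a packet has identical service times at all nodes. Boxma [8] solved this model for two nodes. Burchard, Liebeherr and Ciucu proved growth of order $H\log H$ for exponential sizes [9], and a lower bound of order $H^{\alpha/(\alpha-1)}$ for Pareto sizes of index $\alpha$ [20]. Retransmissions lie between these extremes, since the service times are independent given the size.

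When the conditional service times are exponential, the model is related to exclusion processes with random particle rates, which have a platoon transition [12, 19]; see [4] for the deterministic analogue. The corresponding law of large numbers is explicit [10, 11, 24]. Grigorescu, Kang and Seppäläinen [14] found the order of the correction in the platoon phase, with bounds on its distribution.

Much less is known for other service times. Martin [22] proved that, for identically distributed weights, last-passage times near the axes depend asymptotically only on the mean and variance. Lin and Seppäläinen [21] extended this to random row distributions near one axis. Near the other axis, which is the relevant one here, they obtained sharp asymptotics for exponential weights and bounds in other cases.

In this paper we first treat the actual restart times. Let $\lambda$ be the arrival rate, $m(x)$ the mean transmission time for size $x$, and $\rho=\lambda\mathbb E m(L)<1$. Let $L_b$ be the truncated size, and suppose that $m(L)$ has a power law tail of index $\alpha>1$; the precise conditions are in Assumption 2.1. Put
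$$\kappa_b=\frac{\alpha\lambda\,m(b)\,\mathbb P[L>b]}{1-\rho},\qquad \kappa_\infty=0. \tag{1.1}$$
Theorem 2.1 shows that, for large $H$ and $b$ with $\kappa_b\log H\le2-\epsilon$,
$$\mathbb P[D\le x]\approx\exp\left(-\frac{\lambda\,\mathbb E[(Hm(L_b)-x)^+]}{(1-\rho)\left(1-\frac12\kappa_b\log H\right)}\right). \tag{1.2}$$
This formula passes from a Fréchet law on the scale $H^{\alpha/(\alpha-1)+o(1)}$ to a Rayleigh law just below $Hm(b)$. Theorem 2.2 shows that the singularity in (1.2) is a true transition. If $\kappa_b\log H\ge 2+\epsilon$, a typical document takes longer than the mean time of the largest document on an empty route.

The logarithm has the following origin. A document of mean $y$ that follows a leader of mean $v$ lengthens the platoon by about $y+y^2/(v-y)$. A truncated distribution has positive density at its endpoint, so the average of the second term diverges logarithmically. On $H$ hops the divergence is cut off at relative distance roughly $H^{-1/2}$.

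We then fix the size distribution and allow general transmission times with uniformly exponential tails. Suppose that the conditional mean $Y$ has largest value $B$, near which the conditional variance tends to $\sigma^2>0$. Theorem 2.3 shows that the limiting delay per hop $v(\lambda)$ equals $B$ at small loads if and only if $\mathbb E[1/(B-Y)]<\infty$. Otherwise, $\lambda\sigma^2\mathbb E[1/(v(\lambda)-Y)]\to1$ as $\lambda\downarrow0$. Under these assumptions, this gives universality at the second axis of [21]. Theorem 2.4 identifies the limit law in the platoon phase when $Y$ has a power law edge. To our knowledge, both results are new for general service times.

From an engineering point of view, the maximal size plays a different role on a route than on a link. In the setting of (1.2), once $H\gg1/\kappa_b$, a typical document spends about $m(b)$ per hop. Thus, under first-in first-out service, the choice of $b$ matters even at loads where each link in isolation looks almost idle.

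The paper is organized as follows. Subsection 1.1 describes the model and Section 2 presents the results. Section 3 works out examples. The proofs of the theorems are in Section 4, and a lemma on one link is in the Appendix.

### 1.1. Description of the Network

The route consists of $H$ links of unit capacity. Each has an unlimited buffer and serves documents in order of arrival. A document joins the next link when its transmission is complete.

As in [15], every attempt uses a new availability period. These periods are copies of $A$, independent over attempts, documents and links. A document of size $x$ needs $N=\inf\{n:A_n>x\}$ attempts and occupies the link for the time
$$T=A_1+\dots+A_{N-1}+x .$$
Let $A$ and $L$ be positive, with absolutely continuous distribution functions $G$ and $F$ and unbounded supports. Write $\bar G=1-G$ and $\bar F=1-F$. By Wald's identity,
$$m(x)=\mathbb ET=\mathbb E[A\wedge x]/\bar G(x),$$
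which is continuous, strictly increasing and at least $x$.

The sizes are i.i.d. and independent of the channels. They are distributed as $L_b$, that is, as $L$ conditioned on $L\le b$, where $b\le\infty$. We write
$$M=m(L),\qquad M_b=m(L_b),\qquad B=m(b).$$

Documents are numbered backwards in time. Document $j\ge0$ arrives at time $-t_j$, where $0=t_0\le t_1\le\cdots$. The arrival times are independent of the sizes and channels, and their law does not depend on $H$ or $b$. Beyond this, we assume only that
$$t_j/j\to1/\lambda\in(0,\infty)\quad\text{a.s.}$$
Let $T_{j,i}$ be the transmission time of document $j$ on link $i$, and let $Y_j$ be its mean given the size.

Consider a real array $X$ whose rows are documents, in order of service, and whose columns are links. A *path* runs from the first entry of the first row to the last entry of the last row, advancing by one row or one column at each step. It has $l_j\ge1$ entries in row $j$, with $\sum_j(l_j-1)=H-1$. Let $Z(X)$ be the largest sum of entries along a path. For transmission times, this is the *clearing time* of the documents if all are placed at the entrance of an empty route [13].

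**Definition 1.1.** Let $Z_n$ be the clearing time of documents $n,n-1,\dots,0$. The end-to-end delay is
$$D=\sup_{n\ge0}\,(Z_n-t_n).$$

By the usual tandem recursion, this is the delay of document 0 when the route is started empty in the remote past. For stationary ergodic arrivals it is the steady-state delay. Note that $Z_n$ is nondecreasing in $n$.

Throughout, $\xi$ and $\xi_{j,i}$ are independent unit exponentials, and $\le_{cx}$ is the convex order. The letter $K$ denotes constants that may change from line to line. "With high probability" means with probability tending to one.

## 2. Main Results

We first bound the clearing time of a given list of documents in Proposition 2.1. Theorems 2.1 and 2.2 then describe $D$ for large $H$ and $b$. General transmission times are treated in Subsection 2.1.

We use two known facts. First, $Z(X)$ is increasing and convex in each entry. Hence, replacing independent entries by larger ones in the increasing convex order increases $\mathbb EZ(X)$.

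The second fact is Burke's property; see [3], and [10] for unequal rates. Let $0<a_j<w$. Border the array $a\xi=(a_j\xi_{j,i})$ by an initial row of exponentials with mean $w$ and an initial column of exponentials with means $wa_j/(w-a_j)$. All entries are independent, and the new corner is 0. Then the largest path sum $Z^w$ of the bordered array, minus the sum of its initial column, is distributed as a sum of $H$ independent exponentials of mean $w$. Consequently,
$$\mathbb EZ^w=V(w):=Hw+\sum_j\Big(a_j+\frac{a_j^2}{w-a_j}\Big),\qquad \operatorname{Var}Z^w\le2w^2\Big(H+\sum_j\frac{a_j^2}{(w-a_j)^2}\Big). \tag{2.1}$$
Considering the paths that use exactly one exponential of the initial row gives
$$\mathbb EZ(a\xi)\le V(w)-w. \tag{2.2}$$

**Proposition 2.1.** *Let $Z$ be the clearing time of a finite list of documents with fixed sizes at most $c/2$ and mean transmission times $y_j$.*

*(i) We have $\operatorname{Var}Z\le5\big(H\max_jy_j^2+\sum_jy_j^2\big)$.*

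*(ii) For every $v>\max_jy_j$,*
$$\mathbb EZ\le Hv+\sum_j\Big(y_j+\frac{(y_j+c)^2}{v-y_j}\Big).$$

*(iii) Let $\tau$ be the document served first. Let $J$ be a set of other documents such that $c<y_j\le(1-14/\sqrt H)y_\tau$ for $j\in J$, and $\sum_{j\in J}y_j^2/(y_\tau-y_j)^2\le H/4$. Then*
$$\mathbb EZ\ge Hy_\tau+\sum_{j\ne\tau}y_j+\sum_{j\in J}\frac{(y_j-c)^2}{y_\tau-y_j}-3\sqrt H\,y_\tau .$$

*Proof.* (i) We adapt Kesten's argument [17]. If all other entries are fixed, then $Z$ equals a constant plus $(T_{j,i}-t)^+$ for some $t\ge0$. Moreover, $T_{j,i}>t$ forces every optimal path through $(j,i)$. The Efron–Stein inequality [7] and Lemma A.1(ii) give
$$\operatorname{Var}Z\le\sum_{j,i}5y_j^2\,\mathbb P[(j,i)\text{ lies on every optimal path}].$$
Now use $\sum_j(l_j-1)=H-1$. For exponential entries the same proof gives the constant 2 in place of 5.

(ii) By Lemma A.1(i), we may replace $T_{j,i}$ by $(y_j+c)\xi_{j,i}-c$. All paths have the same number of entries, so the claim follows from (2.2) with $a_j=y_j+c$ and $w=v+c$.

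(iii) Take an optimal path for the rows $J\cup\{\tau\}$ and cross each remaining row in one entry. By independence, such a row $j$ adds $y_j$ to the mean. This proves the claim if $J$ is empty. Otherwise, it lets us assume that $J\cup\{\tau\}$ is the whole list.

Put $a_j=y_j-c$ for $j\in J$, and $w=y_\tau-c$. Let $Z'$ be the largest sum over the paths of the bordered array whose first step is along the initial row. By Lemma A.1(i),
$$\mathbb EZ\ge\mathbb EZ'+c(|J|+H).$$
Let $w'=w-7y_\tau/\sqrt H$, so that $w'-a_j\ge(y_\tau-y_j)/2$. Build $Z^w$ and $Z^{w'}$ from the same unit exponentials. Lowering $w$ increases the initial column, and therefore $Z^w\le\max(Z',Z^{w'})$.

Our assumptions, (2.1) and part (i) give $\operatorname{Var}Z^{w'}\le4Hy_\tau^2$ and $\operatorname{Var}Z'\le\frac52Hy_\tau^2$. Hence
$$V(w)\le\max\big(\mathbb EZ',V(w')\big)+3\sqrt H\,y_\tau .$$
On the other hand,
$$V(w)-V(w')=(w-w')\Big(H-\sum_{j\in J}\frac{a_j^2}{(w-a_j)(w'-a_j)}\Big)\ge\frac72\sqrt H\,y_\tau .$$
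Thus $\mathbb EZ'\ge V(w)-3\sqrt Hy_\tau$, which proves the claim. ∎

**Assumption 2.1.** We have $\mathbb EA^2<\infty$ and $\rho=\lambda\mathbb EM<1$. Near infinity, $M$ has a density $f$ that is regularly varying with index $-\alpha-1$, where $\alpha>1$.

**Remark 2.1.** The density condition is close to the one used for the exact asymptotics in [15], namely $\bar F=\bar G^{\alpha}/\ell(1/\bar G)$ with $x\ell'(x)/\ell(x)\to0$. Suppose this holds and $G'/\bar G^2\to\infty$. Then $F'\sim\alpha\bar FG'/\bar G$ and $m'\sim mG'/\bar G$, so $f(m(x))\sim\alpha\bar F(x)/m(x)$. Since $m\sim\mathbb EA/\bar G$, the density $f$ is regularly varying with index $-\alpha-1$.

Under Assumption 2.1, $\kappa_b\to0$ as $b\to\infty$. Our first main result is the following.

**Theorem 2.1.** *Under Assumption 2.1, for any $\epsilon>0$ there exist $H_0,b_0$ such that, for all $H\ge H_0$ and $b_0\le b\le\infty$ with $\kappa_b\log H\le2-\epsilon$,*
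$$\sup_x\left|\mathbb P[D\le x]-\exp\left(-\frac{\lambda\,\mathbb E[(HM_b-x)^+]}{(1-\rho)(1-\frac12\kappa_b\log H)}\right)\right|\le\epsilon .$$

The next theorem covers all longer routes.

**Theorem 2.2.** *Under Assumption 2.1, for any $0<\epsilon<1$ there exists $b_0$ such that the following holds for all finite $b\ge b_0$.*

*(i) If $\kappa_b\log H\ge1$, then*
$$\mathbb P\Big[\Big|\frac D{Hm(b)}-1\Big|\le\max\big(H^{-1/2},e^{-1/\kappa_b}\big)^{1-\epsilon}\Big]\ge1-\epsilon .$$

*(ii) If $\kappa_b\log H\ge2+\epsilon$, then*
$$\mathbb P\Big[e^{-(1+\epsilon)/\kappa_b}\le\frac D{Hm(b)}-1\le e^{-(1-\epsilon)/\kappa_b}\Big]\ge1-\epsilon .$$

Both theorems are proved in Section 4.

**Corollary 2.1.** *Let Assumption 2.1 hold, let $H\to\infty$, and fix $u>0$.*

*(i) If $b=\infty$ and $y_H$ solves $H\,\mathbb E[(M-y_H)^+]=1$, then*
$$\mathbb P[D\le uHy_H]\to\exp\big(-\lambda u^{1-\alpha}/(1-\rho)\big).$$

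*(ii) If $b\to\infty$, $\kappa_bH\to\infty$ and $\frac12\kappa_b\log H\to\beta<1$, then*
$$\mathbb P\big[D\le m(b)\big(H-u\sqrt{H/\kappa_b}\big)\big]\to e^{-u^2/(2(1-\beta))}.$$

*(iii) Let $b\to\infty$. Then $\mathbb P[D>Hm(b)]$ tends to 0 if $\limsup\kappa_b\log H<2$, and to 1 if $\liminf\kappa_b\log H>2$.*

*Proof.* Part (i) holds because $\mathbb E[(M-y)^+]$ is regularly varying with index $1-\alpha$. For (ii), use $\mathbb E[(M_b-(1-d)B)^+]\sim\alpha B\bar F(b)d^2/2$ as $b\to\infty$ and $d\to0$. For (iii), use Theorem 2.1 at $x=HB$, and Theorem 2.2(ii). ∎

**Remark 2.2.** Theorems 2.1 and 2.2 give the first-order behavior of $D$ for all large $H$ and $b$. They do not identify its fluctuations at or above the transition.

### 2.1. General Transmission Times

We now leave the restart model. Documents have i.i.d. types with a fixed distribution. Given the types, the $T_{j,i}\ge0$ are independent, and the law of $T_{j,i}$ depends only on the type of document $j$. Let $Y$ and $S^2$ be the conditional mean and variance, and let $B=\operatorname{ess\,sup}Y$.

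**Assumption 2.2.** For some $K_0$, we have $\mathbb E[e^{T/K_0}\mid\text{type}]\le2$ a.s. For some $\sigma>0$, the essential supremum of $|S-\sigma|$ on $\{Y>B-\eta\}$ tends to 0 as $\eta\downarrow0$.

This holds for restart times whenever the sizes have essential supremum $b<\infty$ and $G(b)>0$. Indeed, (A.1) gives the exponential moments, and the variance is continuous in the size and positive at $b$.

**Theorem 2.3.** *Under Assumption 2.2, if $\lambda\mathbb EY<1$, then $D/H$ converges in probability to a constant $v(\lambda)\ge B$ as $H\to\infty$. This constant depends on the arrivals only through $\lambda$.*

*(i) If $\mathbb E[1/(B-Y)]<\infty$, there is $\lambda_c\in(0,1/\mathbb EY]$ such that $v(\lambda)=B$ exactly when $\lambda\le\lambda_c$.*

*(ii) If $\mathbb E[1/(B-Y)]=\infty$, then $v(\lambda)>B$ for every such $\lambda$, and*
$$\lim_{\lambda\downarrow0}\ \lambda\sigma^2\,\mathbb E\Big[\frac1{v(\lambda)-Y}\Big]=1 .$$

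**Theorem 2.4.** *Let Assumption 2.2 hold, and let $\mathbb P[Y>B-u]\sim Cu^\nu$ as $u\downarrow0$, where $C>0$ and $\nu>1$. Then, for $\lambda<\lambda_c$ and $u>0$,*
$$\lim_{H\to\infty}\mathbb P\big[D\le HB-uH^{\nu/(\nu+1)}\big]=\exp\left(-\frac{Cu^{\nu+1}}{(\nu+1)(1/\lambda-1/\lambda_c)}\right).$$

**Remark 2.3.** The constant $\lambda_c$ is characterized in Section 4 through the last-passage limit shape, and is not explicit in general. For a single type, Theorem 2.3(ii) reads $v(\lambda)-B\sim\lambda\sigma^2$, which is the queueing form of Martin's theorem [22].

## 3. Examples

The following examples are computed from the theorems. In each, $A$ is a unit exponential, so that $m(x)=e^x-1$ and $\operatorname{Var}T=e^{2x}-2xe^x-1$.

**Example 1.** Let $L$ be exponential with rate 2, as in the first example of [15]. Then $\mathbb P[M>y]=(1+y)^{-2}$, $\alpha=2$ and $\rho=\lambda$. For $\lambda<1$ and $0\le y\le e^b-1$, approximation (1.2) becomes
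$$\mathbb P[D\le Hy]\approx\exp\left(-\frac{\lambda H\,\big(1-(1+y)e^{-b}\big)^2}{(1-\lambda)(1-\frac12\kappa_b\log H)(1-e^{-2b})(1+y)}\right).$$
The delay is of order $H^2$ for $H\ll e^b$ and is close to $He^b$ for $H\gg e^b$. It exceeds $Hm(b)$ once $\log H$ passes about $(1-\lambda)e^b/\lambda$. This last length is doubly exponential in $b$.

**Example 2.** Keep this size distribution, but fix $b$ and let $\lambda\downarrow0$. The density of $M_b$ at $B$ is $2e^{-3b}/(1-e^{-2b})$, so Theorem 2.3(ii) gives
$$\lambda\log\big(v(\lambda)-m(b)\big)\to-\frac{e^{3b}-e^b}{2(e^{2b}-2be^b-1)} .$$

**Example 3.** The way in which the bound is imposed matters. Suppose that sizes are i.i.d., at most $b$, and equal to $b$ with probability $p>0$. Then $v(\lambda)-m(b)\sim p\lambda\sigma^2$ as $\lambda\downarrow0$, where $\sigma^2=e^{2b}-2be^b-1$.

If instead the sizes have the triangular density $2(b-x)/b^2$, then $v(\lambda)=m(b)$ for all small $\lambda$. Theorem 2.4 applies with $\nu=2$ and $C=(be^b)^{-2}$, and the fluctuations are of order $H^{2/3}$.

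## 4. Proofs

### 4.1. Proofs of Theorems 2.1 and 2.2

We use Karamata's theorem, Potter's bounds and the uniform convergence theorem [5]. Put $\psi(y)=y^2f(y)$. This function is regularly varying with index $1-\alpha<0$, and
$$\psi(B)\sim(1-\rho)\kappa_b/\lambda\quad\text{as }b\to\infty .$$
For finite $y\le B$ and $0<\delta\le1$, let $c=2m^{-1}(y)$ and
$$h(z)=\Big(z+\frac{(z+c)^2}{(1+\delta)y-z}\Big)\mathbf 1(z\le y),\qquad\bar h=\bar h(y,\delta)=\mathbb Eh(M_b).$$
For finite $b$ and $0<\delta\le1/2$, let
$$g(z)=z+\frac{(z-2b)^2}{B-z}\mathbf 1\big(B/2\le z\le(1-\delta)B\big),\qquad\bar g=\bar g(\delta)=\mathbb Eg(M_b).$$

**Lemma 4.1.** *As $y\to\infty$, uniformly in $\delta$ and in $b$ with $B\ge y$,*
$$\bar h(y,\delta)=\mathbb EM+o(1)+(1+o(1))\psi(y)\log(1/\delta).$$
*The same formula, with $y=B$, holds for $\bar g(\delta)$.*

*Proof.* Since $\mathbb EA^2<\infty$, we have $x^2/m(x)\to0$, that is, $c^2/y\to0$. Also $F(b)\to1$ and $\mathbb E[M_b;M_b\le y]\to\mathbb EM$.

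Fix $0<\eta<1/2$. The range $z\le(1-\eta)y$ contributes to the mean of the fraction at most
$$\frac{2\,\mathbb E[M^2+c^2;\,M\le y]}{\eta yF(b)},$$
which tends to 0 by dominated convergence. On $((1-\eta)y,y]$ we have $(z\pm c)^2f(z)=\psi(y)(1+O(\eta)+o(1))$.

On this interval the reciprocal of the denominator has integral $\log(1+\eta/\delta)$ in the case of $h$. In the case of $g$, taking the indicator into account, it has integral $\log^+(\eta/\delta)$. Both equal $\log(1/\delta)+O_\eta(1)$. Since $\psi(y)\to0$ and $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 4.2.** *Let $y$ and $b$ be large, $n\ge1$ and $u>0$. Then*
$$\mathbb P\Big[\max_{j\le n}Y_j\le y,\ Z_n>(1+\delta)Hy+(n+1)\bar h+u\Big]\le K\frac{Hy^2+n\bar hy/\delta}{u^2}. \tag{4.1}$$
*If $b<\infty$, $28/\sqrt H\le\delta\le1/2$, and $\tau$ is an index determined by the sizes, then*
$$\mathbb P\big[\tau\le n,\ Y_\tau\ge(1-\tfrac\delta2)B,\ Z_\tau<HY_\tau+\tau\bar g-u\big]\le K\Big(\frac{HB^2+n\bar gB/\delta}{u^2}+\frac{n\psi(B)}{\delta HB}\Big). \tag{4.2}$$

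*Proof.* Condition on the sizes. On $\{\max_{j\le n}Y_j\le y\}$, Proposition 2.1 bounds the conditional mean of $Z_n$ by $(1+\delta)Hy+\sum_{j\le n}h(Y_j)$. It bounds the conditional variance by $5(Hy^2+y\sum_{j\le n}h(Y_j))$. Since $h\le10y/\delta$, we have $\operatorname{Var}h(Y_j)\le10\bar hy/\delta$. Two applications of Chebyshev's inequality give (4.1).

For (4.2) we may assume $u\ge9\sqrt HB$, since otherwise the bound is trivial. We work on the event that $\tau\le n$ and $Y_\tau\ge(1-\delta/2)B$. Let
$$J=\{j<\tau:B/2\le Y_j\le(1-\delta)B\}.$$
For $j\in J$ we have $Y_j>2b$ and $Y_\tau-Y_j\ge(B-Y_j)/2\ge14Y_\tau/\sqrt H$. Moreover,
$$\sum_{j\in J}\frac{Y_j^2}{(Y_\tau-Y_j)^2}\le\sum_{j<n}\frac{4B^2}{(B-Y_j)^2}\mathbf 1\big(B/2\le Y_j\le(1-\delta)B\big).$$
The right side has mean at most $Kn\psi(B)/(\delta B)$. By Markov's inequality, the last term of (4.2) bounds the probability that it exceeds $H/4$.

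If it does not, Proposition 2.1(iii) shows that the conditional mean of $Z_\tau$ is at least
$$HY_\tau+\sum_{j<\tau}g(Y_j)-u/3 .$$
Since $g\le2B/\delta$, Kolmogorov's inequality shows that this sum is at least $\tau\bar g-u/3$, except with probability $Kn\bar gB/(\delta u^2)$. Finally, the conditional variance of $Z_\tau$ is at most $5(HB^2+B\sum_{j\le n}Y_j)$. Chebyshev's inequality completes the proof. ∎

**Lemma 4.3.** *Let $b\to\infty$ through finite values, let $\delta^2H\to\infty$, and suppose that $\limsup\bar h(B,\delta)\le1/\lambda-\theta$ for some $\theta>0$. Then, with high probability,*
$$Z_n-t_n\le(1+\delta)HB-\theta n/2\quad\text{for all }n\ge n_0:=\lceil\delta HB\rceil .$$

*Proof.* Fix a small $\eta>0$ and put $n_k=\lceil(1+\eta)^kn_0\rceil$. Apply (4.1) with $y=B$, $n=n_k$ and $u=\eta n_k$. The bounds sum to at most $K_\eta/(\delta^2H)\to0$. Since $n_0\to\infty$, with high probability also $t_n\ge(1/\lambda-\eta)n$ for all $n\ge n_0$.

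For $n_{k-1}\le n\le n_k$, the inequality $Z_n\le Z_{n_k}$ then gives
$$Z_n-t_n\le(1+\delta)HB+n\big[(1+2\eta)(\bar h+\eta)-1/\lambda+\eta\big].$$
For small $\eta$, the bracket is eventually at most $-\theta/2$. ∎

*Proof of Theorem 2.1.* It suffices to consider a sequence with $H,b\to\infty$, allowing $b=\infty$, along which
$$(1-\rho)(1-\tfrac12\kappa_b\log H)/\lambda\to\theta>0 .$$
Let $\Lambda(x)=\mathbb E[(HM_b-x)^+]$. Fix $z>0$, and let $x=Hy_*$ solve $\Lambda(x)=z$. We shall prove that
$$\mathbb P[D\le x]\to e^{-z/\theta}. \tag{4.3}$$
Since $z$ is arbitrary, monotonicity of the two distribution functions then gives uniformity in $x$.

*Scales.* Since $\mathbb E[(M_b-y_*)^+]\to0$, we have $y_*\to\infty$. Passing to a subsequence, we are in one of two cases.

Case (a): $\limsup y_*/B<1$. Put $d=1$ and $s=x$. Regular variation shows that $\psi(y_*)$ is of exact order $1/H$. By Potter's bounds, $\kappa_b\le K/H$, and thus $\theta=1/\lambda-\mathbb EM$.

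Case (b): $y_*/B\to1$. Put $d=1-y_*/B$ and $s=dHB$. Now $H\psi(B)d^2\to2z$. Hence $\psi(B)\log(1/d)=\frac12\psi(B)\log H+o(1)$, and
$$\mathbb EM+\psi(B)\log(1/d)\to1/\lambda-\theta . \tag{4.4}$$

In both cases $s\to\infty$, $d^2H\to\infty$ and $\mathbb P[HM_b>x-s/2]\le K/s$. In particular, $\Lambda$ is Lipschitz with constant $K/s$ on $[x-s/2,\infty)$.

Let $R=\sup_j(HY_j-\theta j)$. For $x'\ge x-s/2$, the probabilities $\mathbb P[HY_j-\theta j>x']$ are at most $K/s$, and they sum to $\Lambda(x')/\theta+O(1/s)$. By independence,
$$\mathbb P[R\le x\pm\gamma s]=e^{-z/\theta}+O(\gamma)+o(1),\qquad0<\gamma\le1/2 .$$
Thus, (4.3) follows once we show, for each such $\gamma$, that
$$\mathbb P[R\le x-\gamma s,\ D>x]\to0,\qquad\mathbb P[R>x+\gamma s,\ D\le x]\to0. \tag{4.5}$$

*Upper bound, distant documents.* We claim that
$$\lim_{Q\to\infty}\limsup\ \mathbb P\Big[\sup_{n\ge Qs}(Z_n-t_n)>x\Big]=0. \tag{4.6}$$
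In case (b), this follows from (4.4) and Lemmas 4.1 and 4.3 with $\delta=d$, since $(1+d)HB=x+2s$.

In case (a), choose $1/\alpha<\beta<1$ and $1/\beta<\alpha'<\alpha$. For a small $\eta>0$, put
$$n_k=\lceil(1+\eta)^kQs\rceil,\qquad y_k=\min\big(B,\,y_*(n_k/s)^\beta\big).$$
By Potter's bounds, $\mathbb P[\max_{j\le n_k}Y_j>y_k]\le K(n_k/s)^{1-\alpha'\beta}$. Also $Hy_k\le n_k(n_k/s)^{\beta-1}$, which is at most $\eta n_k/2$ for large $Q$.

Apply (4.1) with $n=n_k$, $y=y_k$, $\delta=1$ and $u=\eta n_k$. Its right side is at most $K_\eta(n_k/s)^{\beta-1}$, and $\bar h(y_k,1)\to\mathbb EM$ uniformly in $k$. Hence $Z_{n_k}\le(n_k+1)(\mathbb EM+3\eta)$ for all $k$, except with probability
$$K_\eta\big(Q^{1-\alpha'\beta}+Q^{\beta-1}\big).$$
Recall that $\mathbb EM<1/\lambda$. For small $\eta$, interpolation as in Lemma 4.3 now gives $Z_n<t_n$ for all $n\ge Qs$, outside a further event of vanishing probability. This proves (4.6).

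*Upper bound, recent documents.* Fix $Q$ and a small $\eta>0$, and put $n_k=\lceil k\eta s\rceil$ for $0\le k\le\lceil Q/\eta\rceil$. On $\{R\le x-\gamma s\}$,
$$\max_{j\le n_k}Y_j\le y_k:=\min\big(B,\,(x-\gamma s+\theta n_k)/H\big).$$
In case (a), $y_*/2\le y_k\le K_Qy_*$. In case (b), $y_k\sim B$. In either case, Lemma 4.1 gives $\bar h(y_k,\eta d)\to1/\lambda-\theta$.

For $k\ge1$, apply (4.1) with $\delta=\eta d$ and $u=\eta s$. Its right side is $O(1/(d^2H))\to0$, and $\delta Hy_k\le K_Q\eta s$. Moreover, $t_n=n/\lambda+o(s)$ uniformly in $n\le(Q+2)s$.

Therefore, on $\{R\le x-\gamma s\}$ and outside an event of vanishing probability, every $n\in[n_{k-1},n_k]$ satisfies
$$Z_n-t_n\le Z_{n_k}-t_{n_{k-1}}\le x-\gamma s+K_Q\eta s .$$
This is less than $x$ for small $\eta$. Together with (4.6), it proves the first limit in (4.5).

*Lower bound.* Let $\tau$ be the smallest $j$ with $HY_j-\theta j>x+\gamma s$. Then
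$$\mathbb P[Qs<\tau<\infty]\le\Lambda\big(x+\theta(Qs-1)\big)/\theta .$$
For large $Q$, this vanishes in case (b) and is at most $KQ^{1-\alpha'}$ in case (a). Hence, we may work on $\{\tau\le Qs\}$ with $Q$ fixed.

In case (b), $Y_\tau>(1-d)B$. Apply (4.2) with $\delta=2d$, $n=\lceil Qs\rceil$ and $u=\gamma s/2$. Its right side is $O(1/(d^2H)+\psi(B))\to0$, and $\bar g\to1/\lambda-\theta$. Thus, outside an event of vanishing probability,
$$D\ge Z_\tau-t_\tau\ge HY_\tau-\theta\tau-\gamma s/2-o(s)>x .$$

In case (a), use
$$Z_\tau\ge\sum_iT_{\tau,i}+\sum_{j<\tau}T_{j,H}\mathbf 1(Y_j\le y_*).$$
By Lemma A.1(ii) with $t=0$, the first sum is at least $(1-\eta)HY_\tau$, except with probability $5/(\eta^2H)$. The variables $T_{j,H}\mathbf 1(Y_j\le y_*)$ are i.i.d., with mean tending to $\mathbb EM$ and variance at most $Ky_*$. By Kolmogorov's inequality, the second sum is at least $\tau\mathbb EM-\eta s$, except with probability $O(1/H)$.

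Since $\theta=1/\lambda-\mathbb EM$, we obtain $D\ge x+\gamma s-K_Q\eta s>x$ for small $\eta$. This completes the proof of (4.5). ∎

*Proof of Theorem 2.2.* Consider a sequence with $b\to\infty$ and $\kappa_b\log H\ge1$. Put
$$\omega=\max\big(H^{-1/2},e^{-1/\kappa_b}\big),\qquad\delta=\omega^{1-\epsilon/2}.$$
Then
$$\delta\to0,\qquad\delta^2H\ge e^{\epsilon/(2\kappa_b)},\qquad\kappa_b\log(1/\delta)\le2 . \tag{4.7}$$
In fact $\kappa_b\log(1/\delta)\le1-\epsilon/2$, so Lemma 4.3 applies with $\theta=\epsilon(1-\rho)/(2\lambda)$. For $n<n_0$ it gives $Z_n\le Z_{n_0}\le(1+\delta)HB+t_{n_0}$. Hence, with high probability, $D\le(1+K\delta)HB$.

For the lower bounds, let $\delta$ be any sequence satisfying (4.7). Fix $Q\ge1$ and put $n=\lceil Q\delta HB\rceil$. Let $\tau$ be the first $j\ge n/2$ with $Y_j\ge(1-\delta/2)B$. The mean number of such $j\le n$ is of order $\kappa_b\delta^2H\to\infty$. Thus $\tau\le n$ with high probability.

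Now apply (4.2) with $u=\delta HB/2$. Since $\bar g$ is bounded, its right side tends to 0. With high probability, therefore,
$$D\ge(1-\delta)HB+\tau\big(\bar g(\delta)-1/\lambda+o(1)\big). \tag{4.8}$$
Taking $Q=1$ and $\delta=\omega^{1-\epsilon/2}$ gives $D\ge(1-K\delta)HB$. Since eventually $K\delta\le\omega^{1-\epsilon}$, part (i) follows, and so does the upper bound in (ii).

If $\kappa_b\log H\ge2+\epsilon$, then $\delta=e^{-(1+\epsilon/4)/\kappa_b}$ also satisfies (4.7). By Lemma 4.1,
$$\bar g(\delta)-1/\lambda\to\epsilon(1-\rho)/(4\lambda)>0 .$$
Since $\tau\ge Q\delta HB/2$, a large $Q$ in (4.8) yields $D\ge(1+\delta)HB$. This proves (ii). ∎

### 4.2. Proofs of Theorems 2.3 and 2.4

Strong approximation was used for thin last-passage problems in [6, 13]. Here the number of rows is proportional to $H$, and an error of order $\log H$ per row would be too large. We therefore couple each row on its own scale.

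We use Sakhanenko's theorem [23]. Let $X_1,\dots,X_l$ be independent and centered, with $\zeta\,\mathbb E[|X_i|^3e^{\zeta|X_i|}]\le\mathbb EX_i^2$ for some $\zeta>0$. They can be coupled with independent centered Gaussians $X_i'$ of the same variances so that
$$\mathbb E\exp\Big(c_0\zeta\max_{k\le l}\Big|\sum_{i\le k}(X_i-X_i')\Big|\Big)\le1+\zeta\Big(\sum_i\mathbb EX_i^2\Big)^{1/2},$$
where $c_0>0$ is universal.

Fix $0<\epsilon\le1/10$. Choose $0<\eta\le\epsilon\sigma$ such that $|S-\sigma|\le\epsilon\sigma$ a.s. on $\{Y>B-\eta\}$, and call the documents with $Y>B-\eta$ *slow*. Put $W_{j,i}=S_j(\xi_{j,i}-1)$ for slow documents, and $W_{j,i}=0$ for the others. In expressions such as $T-Y-\delta$, the terms $Y_j$ and $\delta_j$ are subtracted from every entry of row $j$.

**Lemma 4.4.** *Fix the types, and numbers $0<\delta_j\le B+1$ with $\delta_j\ge\eta/2$ for documents that are not slow. Put $\Delta=\sum_j(\epsilon\sigma^2/\delta_j+K_\epsilon)$, where $K_\epsilon$ is a sufficiently large constant. Then, for arrays of any dimensions,*
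$$\mathbb EZ(W-(1+\epsilon)\delta)-\Delta\le\mathbb EZ(T-Y-\delta)\le\mathbb EZ(W-(1-\epsilon)\delta)+\Delta, \tag{4.9}$$
$$\mathbb EZ(T-Y-\delta)\le\sum_j\big((1+11\epsilon)\sigma^2/\delta_j+K_\epsilon\big). \tag{4.10}$$

*Proof.* Let $U=T-Y-W$. We couple $T$ and $W$, independently over rows, so that for some $\vartheta=\vartheta(\epsilon)>0$ and every interval $I$ of $l$ columns,
$$\mathbb E\exp\Big(\pm\vartheta\sum_{i\in I}U_{j,i}\Big)\le K_\epsilon\delta_j^{-2}e^{\vartheta\epsilon\delta_jl/2}. \tag{4.11}$$
If row $j$ is not slow, the left side is at most $e^{K\vartheta^2l}$ for small $\vartheta$. Since $\delta_j\ge\eta/2$, a sufficiently small $\vartheta$ gives (4.11).

Cut a slow row into independent blocks of length $l_0$. The variables $T_{j,i}-Y_j$ and $W_{j,i}$ have equal variances, and they satisfy Sakhanenko's condition with a $\zeta$ that does not depend on the type. In each block, couple both to the same Gaussian sequence. Let $U^*$ be the largest absolute sum of $U$ over a subinterval of the block. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\vartheta U^*}\le K\sqrt{l_0}$ for small $\vartheta$.

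The interval $I$ meets at most $l/l_0+2$ blocks, so the left side of (4.11) is at most $(K\sqrt{l_0})^{l/l_0+2}$. Taking $l_0=\lceil(2K/(\vartheta\epsilon\delta_j))^2\rceil$ proves (4.11).

A path is determined by its lengths $l_j$. Summing over all of them,
$$\mathbb Ee^{\vartheta Z(\pm U-\epsilon\delta)}\le\prod_j\sum_{l\ge1}K_\epsilon\delta_j^{-2}e^{-\vartheta\epsilon\delta_jl/2}\le\prod_jK_\epsilon\delta_j^{-3}.$$
By Jensen's inequality, $\mathbb EZ(\pm U-\epsilon\delta)\le\Delta$. Now (4.9) follows from $Z(X+X')\le Z(X)+Z(X')$.

For (4.10), put $w=(1+4\epsilon)\sigma$ and $a_j=w-\min(\delta_j,\eta)$. Then $a_j\ge S_j/(1-\epsilon)$ for slow documents. Hence, in every row, $a_j\xi-w$ dominates $W_{j,i}/(1-\epsilon)-\delta_j$ in the increasing convex order. By (2.2),
$$\mathbb EZ(a\xi-w)\le\sum_j\frac{a_j^2}{w-a_j}\le w^2\sum_j\Big(\frac1{\delta_j}+\frac1\eta\Big).$$
Combining this with (4.9) and the homogeneity of $Z$ gives (4.10). ∎

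*Proof of Theorem 2.3.* We first reduce the problem to the limit shape. By the superadditive ergodic theorem (see also [21]), $Z_{\lfloor rH\rfloor}/H$ converges in probability and in mean to a continuous function $\Psi(r)$, $r>0$. Following a row of nearly maximal mean shows $\Psi(r)\ge B$. Following one column shows $\Psi(r)\ge r\mathbb EY$.

Along any path for $Z_n$, the conditional means sum to at most $HB+\sum_{j\le n}Y_j$. For small $\vartheta>0$, the centered sum has moment generating function at most $e^{K\vartheta^2(n+H)}$. The number of paths is
$$\binom{n+H-1}n\le e^{\vartheta^2n}(1-e^{-\vartheta^2})^{-H}.$$
For any $\gamma>0$, a union bound therefore shows that, with high probability,
$$Z_n\le\sum_{j\le n}Y_j+\gamma n+K_\gamma H\quad\text{for all }n .$$
In particular, $\Psi$ is finite. Since $\lambda\mathbb EY<1$, there is also $Q_0$ such that, with high probability,
$$Z_n<t_n\quad\text{for all }n\ge Q_0H. \tag{4.12}$$
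Using a finite grid in $[0,Q_0H]$ and the monotonicity of $Z_n$, we obtain
$$D/H\to v(\lambda)=\sup_{r>0}\big(\Psi(r)-r/\lambda\big)\ge B$$
in probability. For $v\ge B$, define
$$\Phi(v)=\sup_{r>0}\frac{\Psi(r)-v}r,\qquad\phi(v)=\sigma^2\,\mathbb E\Big[\frac1{v-Y}\Big].$$
Then $v(\lambda)\le v$ if and only if $\Phi(v)\le1/\lambda$. The function $\Phi$ is convex and nonincreasing, and $\Phi(v)\uparrow\Phi(B)\ge\mathbb EY$ as $v\downarrow B$. We claim that
$$(1-7\epsilon)\phi(v)-K_\epsilon\le\Phi(v)\le(1+11\epsilon)\phi(v)+K_\epsilon,\qquad B<v\le B+1 . \tag{4.13}$$

Take $\delta_j=v-Y_j$ and $n=\lfloor rH\rfloor$. Averaging also over the types, we have
$$n^{-1}\mathbb EZ(T-v)\to(\Psi(r)-v)/r-v .$$
Thus (4.10) gives the upper bound in (4.13).

For the lower bound we use the limit shape for exponential weights [10, 24]. If the $a_j$ are i.i.d. in a compact subset of $(0,\infty)$ and there are $r'H+o(H)$ rows, then, in probability,
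$$\frac{Z(a\xi)}H\to\inf_{w>\operatorname{ess\,sup}a}\Big(w+r'\,\mathbb E\Big[\frac{wa}{w-a}\Big]\Big). \tag{4.14}$$
On the left side of (4.9), cross the rows that are not slow in one entry each. This costs at most $Kn$. For slow rows put
$$a_j=(1-2\epsilon)\sigma-(B-Y_j),\qquad w=(1-2\epsilon)\sigma+v-B .$$
Then $w-a_j=\delta_j$ and $(1-3\epsilon)\sigma\le a_j\le S_j/(1+\epsilon)$. Hence $a_j\xi-w\le_{cx}W_{j,i}/(1+\epsilon)-\delta_j$.

Choose $r$ so that $r'=r\,\mathbb P[\text{slow}]$ satisfies $r'\,\mathbb E[a^2/(w-a)^2\mid\text{slow}]=1$. By convexity, the infimum in (4.14) is then attained at our $w$. For the array of slow rows, Fatou's lemma gives
$$\liminf\frac{\mathbb EZ(a\xi-w)}n\ge\mathbb E\Big[\frac{a^2}{w-a}+a-w;\ \text{slow}\Big]\ge(1-3\epsilon)^2\phi(v)-K_\epsilon .$$
Together with (4.9), this proves (4.13).

If $\phi(B)<\infty$, then $\Phi(B)<\infty$, and (i) holds with $\lambda_c=1/\Phi(B)$.

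If $\phi(B)=\infty$, then $\Phi(B)=\infty$, and so $v(\lambda)>B$. Since $\Phi$ is finite and continuous on $(B,\infty)$, we have $\Phi(v(\lambda))=1/\lambda$, and $v(\lambda)\downarrow B$ as $\lambda\downarrow0$. Now (4.13) gives $\lambda\phi(v(\lambda))\to1$, which is (ii). ∎

*Proof of Theorem 2.4.* Put
$$d=H^{-1/(\nu+1)},\qquad s=dH,\qquad\theta=1/\lambda-\Phi(B)>0,\qquad Y_n^*=\max_{j\le n}Y_j .$$
Then $sd^\nu=1$. Since $\nu>1$, we also have $\sqrt H\log^2H=o(s)$ and $\mathbb E[1/(B-Y)]<\infty$.

*Conditional means.* For an interval $I$ of rows, let $Z(I,l)$ be their clearing time on $l$ links, and put
$$\Gamma(I)=\sup_{l\ge1}\big(\mathbb E[Z(I,l)\mid\text{types}]-Bl\big).$$
We have $\Gamma(I)\ge-B$, and $\Gamma(I)$ is integrable by (4.10) with $\delta_j=B-Y_j$. Placing rectangles corner to corner shows that $\Gamma$ is superadditive over adjacent intervals.

Next we show that $\mathbb E\Gamma(I)\le|I|\Phi(B)$. Restrict the supremum to $l\le l_1$, and let $\Gamma'$ be its value and $l'$ a maximizer. Place many independent copies of the maximizing rectangle corner to corner. The law of large numbers and the continuity of $\Psi$ give
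$$\mathbb E\Gamma'+B\,\mathbb El'\le\mathbb El'\cdot\Psi(|I|/\mathbb El').$$
Hence $\mathbb E\Gamma'\le|I|\Phi(B)$, and we let $l_1\to\infty$. By the superadditive ergodic theorem,
$$\lim_n\Gamma([0,n])/n\le\Phi(B)\quad\text{a.s.} \tag{4.15}$$

*Concentration.* Let $\delta_j=(B-Y_j)/2$. Consider all subrectangles of the arrays $T-B$ and $T-Y-\delta$ within rows $0,\dots,\lceil Q_0H\rceil$. With high probability, none of their largest path sums exceeds its conditional mean by more than $\sqrt H\log^2H$.

To see this, truncate the $T_{j,i}$ at $K\log H$, with $K$ large. With high probability this changes no entry, and it changes the conditional means by $o(1)$. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [7, Theorem 6.10]. Our functions are convex and $O(\sqrt H)$-Lipschitz. Hence each of the $O(H^4)$ rectangles fails with probability at most $e^{-(\log H)^2/K}$.

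Combining this with (4.12) and (4.15), we see that for fixed $Q>2u/\theta$, with high probability,
$$\sup_{n\ge Qs}(Z_n-t_n)\le HB-us . \tag{4.16}$$

*Clearing times.* We claim that, for fixed $q>0$ and $n=\lfloor qs\rfloor$,
$$Z_n=HY_n^*+n\Phi(B)+o_P(s). \tag{4.17}$$

For the upper bound, fix a small $\gamma>0$. Choose $Q_1$ so large that $Y_n^*\ge B-Q_1d$ with probability close to one, and work on this event. Call a row $j\le n$ exceptional if $Y_j>B-2Q_1d/\gamma$. The number of exceptional rows has bounded mean. By Kolmogorov's inequality, each contributes at most $O_P(\sqrt H)$ to any path sum of $T-Y_n^*$.

In every other row,
$$T_{j,i}-Y_n^*\le(1-\gamma)(T_{j,i}-B)+\gamma(T_{j,i}-Y_j-\delta_j).$$
Cut a path at the exceptional rows, and apply the concentration bound to each remaining piece. For a piece with row set $I$, the conditional mean for $T-B$ is at most $\Gamma(I)-B|I|+B$. By (4.10), the conditional mean for $T-Y-\delta$ is at most $K\sum_{j\in I}1/(B-Y_j)$.

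Summing over the pieces and using the superadditivity of $\Gamma$, we get
$$Z_n-(n+H)Y_n^*\le(1-\gamma)\big(\Gamma([0,n])-Bn\big)+K\gamma\sum_{j\le n}\frac1{B-Y_j}+o_P(s).$$
By (4.15) and the law of large numbers, $Z_n\le HY_n^*+n\Phi(B)+K\gamma n+o_P(s)$. Here $\gamma$ is arbitrary.

For the lower bound, fix $r>0$ and an integer $k$. Split the rows into $k$ consecutive groups of nearly equal size, and put $l=\lceil n/(kr)\rceil$. Give each group two rectangles of width $l$. The left rectangles are placed corner to corner starting at the first column. The right rectangles are placed corner to corner ending at the last column. Each of these $2k$ rectangles has clearing time $l\Psi(r)+o_P(s)$.

Take a row attaining $Y_n^*$. Use the left rectangles for the groups served before its group, the right rectangles for those served after it, and this row for the remaining $H-(k-1)l$ columns. This gives
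$$Z_n\ge HY_n^*+(k-1)l\,(\Psi(r)-B)-o_P(s).$$
Letting $k\to\infty$ and optimizing over $r$ proves (4.17).

*Conclusion.* Both $Z_n$ and $Y_n^*$ are nondecreasing. Hence (4.17), applied on arbitrarily fine finite grids, yields
$$\max_{n\le Qs}(Z_n-t_n)=\max_{j\le Qs}(HY_j-\theta j)+o_P(s).$$
For $0<u<\theta Q$, the probabilities $\mathbb P[HY_j-\theta j>HB-us]$, $j\le Qs$, tend to 0 uniformly. Their sum is
$$\frac H\theta\int_0^{ud}\mathbb P[Y>B-t]\,dt+o(1)\to\frac{Cu^{\nu+1}}{(\nu+1)\theta}.$$
The theorem follows from independence, the continuity of this limit in $u$, and (4.16). ∎

## Appendix A. A note on the transmission time over one link

The two-sided Lundberg bound (A.1) below is classical, and was used for restart times in [1]. We need the following consequences.

**Lemma A.1.** *Let $T$ be the transmission time for size $x$, and let $y=m(x)$.*

*(i) If $c\ge2x$, then $T\le_{cx}(y+c)\xi-c$. If also $y\ge c$, then $(y-c)\xi+c\le_{cx}T$.*

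*(ii) For $t\ge0$, we have $\mathbb E[((T-t)^+)^2]\le5y^2\,\mathbb P[T>t]$.*

*Proof.* If $G(x)=0$, then $T=x=y$ and the claims are clear. Otherwise, define $a>0$ by $\int_0^xe^{u/a}dG(u)=1$.

The function $p(t)=\mathbb P[T>t]$ equals 1 on $[0,x)$, and $p(t)=\int_0^xp(t-u)\,dG(u)$ for $t\ge x$. Multiples of $e^{-t/a}$ solve the same equation. Since $G(x)<1$, an inequality between bounded solutions on $[0,x)$ extends to all $t\ge0$. Therefore,
$$e^{-t/a}\le\mathbb P[T>t]\le e^{-(t-x)/a},\qquad t\ge0. \tag{A.1}$$
In particular, $a\le y\le a+x$.

By (A.1), given $T>t$, the excess $T-t$ is stochastically at most $x+a\xi$. Since $\mathbb E(x+a\xi)^2\le5y^2$, part (ii) follows.

Also by (A.1), the quantile function of $T$ is $q(u)=-a\log(1-u)+e(u)$, with $0\le e(u)\le x$. Put $\chi(u)=-(1-u)\log(1-u)$, and note that $\chi(u)\ge u(1-u)$. Then
$$\int_u^1(q-y)=a\chi(u)+u\int_u^1e-(1-u)\int_0^ue\ \in\ \big[(a-x)\chi(u),\,(a+x)\chi(u)\big].$$
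For the variable $y+k(\xi-1)$, $k\ge0$, the corresponding integral is $k\chi(u)$. Among variables of equal mean, the order of these integrals is the convex order. Since $y-c\le a-x$ and $a+x\le y+c$, part (i) follows. ∎
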